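# Estimating the Expected Output of Non-expansive Probabilistic Loops from Few Executions of the Loop Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected sensitivity bounds how the expected output of a probabilistic program varies with its input. Wang, Fu, Chatterjee, Deng and Xu prove it for while loops that have a non-expansive body, bounded updates and a Lipschitz ranking supermartingale. We ask whether such a loop has to be run in order to learn its expected output. We assume that the two conditions on the body hold on the whole state space, and we treat the body as a black box that draws fresh samples at each execution. Let $N$ be the supermartingale's bound on the expected termination time. We allow an error of $\delta$ times the distance the loop can travel in $N$ iterations. For fixed loop constants, small $\delta$ and large enough $N$, the answer depends on the norm. Under the $\ell_p$-norm with $1<p<\infty$, the worst-case number of executions is $\Theta(\delta^{-\max\{2,\,p/(p-1)\}})$, and the upper bound involves neither $N$ nor the number $D$ of variables. Under the max norm with $D\ge3$, $O(\delta^{-4}D\log D\log N)$ executions suffice and $\Omega(\delta^{-2}(1+D/\log\log N)\log N)$ are necessary. If the body may have any fixed Lipschitz constant above one, $\Omega(N)$ executions are necessary.

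## 1 Introduction

*Sensitivity and approximate execution.* A program that tolerates small changes of its state may also tolerate being executed inexactly. This is a standard motivation for sensitivity analysis. For example, Lipschitz continuity has been used to justify *loop perforation*, which skips iterations and extrapolates from the remaining ones [9, 19].

*Probabilistic loops.* Wang et al. [22] prove expected sensitivity for loops whose termination time is random and depends on the input. They require that the body does not increase distances, that each iteration moves the state by a bounded amount, and that termination is certified by a Lipschitz ranking supermartingale (RSM). Their theorem treats the Euclidean norm and the max norm alike.

*The question.* Their theorem compares the expected outputs from two inputs without computing either. Even one sample of the output costs a complete run, of expected length up to the bound $N$ given by the RSM. Do the same conditions allow the expected output to be estimated from far fewer than $N$ executions of the body? Does the choice of norm matter?

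*Previous results.* Symbolic methods bound expected costs or compute moments when the program text has a suitable form [16, 18]. For black-box maps, there are query-efficient algorithms that find fixed points [10, 13]. Our loops need not have fixed points, and their behaviour is not even determined by the averaged body (Example 4.2). We know of no earlier analysis of the number of executions needed for this class of loops.

*Our contributions.* We assume non-expansiveness and bounded update on all of $\mathbb R^D$, and measure the error $\delta$ relative to the distance the loop can travel in $N$ iterations. For fixed loop constants, small $\delta$ and large enough $N$, we prove the following.

1. Under the $\ell_p$-norm with $1<p<\infty$, $O(\delta^{-\max\{2,p/(p-1)\}})$ executions suffice, whatever $N$ and $D$ are. This is optimal, in high enough dimension when $p<2$ (Theorems 5.2 and 5.3).
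2. Under the max norm, perforation gives wrong answers. A different estimator succeeds with $O(\delta^{-4}D\log(2D)\log N)$ executions (Theorem 6.3).
3. Under the max norm with $D\ge3$, every estimator needs $\Omega(\delta^{-2}(1+D/\log\log N)\log N)$ executions (Theorem 6.4). So for fixed $\delta$ the upper bound is optimal up to a factor $O(\log D\,\log\log N)$.
4. If the Lipschitz constant of the body is relaxed from $1$ to $1+\kappa$, for any fixed $\kappa>0$, then $\Omega(N)$ executions are needed (Theorem 7.1).

Both upper bounds also estimate the expected termination time.

*Technical contribution.* We first show that the RSM locates the random termination time on an inexact run, where testing the guard is unreliable. Under the max norm we then average blocks of iterations and follow the averaged map by large implicit steps. The main lower bound cannot come from counting answers, because an answer carries only $O(D\log(1/\delta))$ bits. We construct a loop in which one bit of the output can be learned only after many noisy searches, performed one after another.

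*Limitation.* In [22] the conditions on the body are imposed only inside the guard. We impose them everywhere, since our estimators execute the body at states of their own choice. The lower bounds assume that samples cannot be replayed. Under the max norm we count executions only and do not bound the computation between them, and we do not close the gap between $\delta^{-2}$ and $\delta^{-4}$.

## 2 Probabilistic Programs

**Simple While Loops.** As in [22], we consider loops
$$\textbf{while }\Phi\textbf{ do }P\textbf{ od}$$
with $D$ real program variables and a loop-free body $P$.

*Update Functions.* Let $\omega$ collect the samples and probabilistic choices of one iteration. The body is a map $F_\omega:\mathbb R^D\to\mathbb R^D$, jointly measurable in $\omega$ and the state. Its *increment* is $V_\omega(x):=F_\omega(x)-x$.

*Runs.* Fix an input $b\models\Phi$ and independent copies $\omega_1,\omega_2,\dots$ of $\omega$. The *free run* is $X_0:=b$, $X_{n+1}:=F_{\omega_{n+1}}(X_n)$. It ignores the guard. The *termination time* is $T:=\min\{n: X_n\not\models\Phi\}$ and the *output* is $Z:=X_T$.

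*Notations.* We write $a^+:=\max\{a,0\}$, and $\mathrm{med}$ for the median of three numbers. We set $\mathrm{clip}(a):=\mathrm{med}\{-1,a,1\}$ and $\mathrm{bump}(a):=1-|\mathrm{clip}(a)|$. Thus $\mathrm{bump}(a)=0$ when $|a|\ge1$.

**Definition 2.1 (Admissible Loops).** A loop is *admissible* under a norm $\|\cdot\|$, with RSM-map $\eta:\mathbb R^D\to\mathbb R$ and constants $d,M,\epsilon>0$, if the following hold for all $\omega$ and all $x,y\in\mathbb R^D$:

- (A1) if $x\models\Phi$, then $\eta(x)\ge0$;
- (A2) if $x\models\Phi$ and $F_\omega(x)\not\models\Phi$, then $\eta(F_\omega(x))\le0$;
- (A3) if $x\models\Phi$, then $\mathbb E_\omega\,\eta(F_\omega(x))\le\eta(x)-\epsilon$;
- (B1) $\|F_\omega(x)-F_\omega(y)\|\le\|x-y\|$;
- (B2) $\|V_\omega(x)\|\le d$;
- (B3) $|\eta(x)-\eta(y)|\le M\|x-y\|$.

The *horizon* and the *condition number* are
$$N:=\left\lceil\frac{\eta(b)+Md}{\epsilon}\right\rceil,\qquad \chi:=\frac{Md}{\epsilon}.$$

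By (A3), (B2) and (B3) we have $\chi\ge1$. The usual RSM argument [7, 8], recalled in Appendix B, gives $\mathbb E T\le N$.

*Remark 1.* These are the hypotheses of the affine-sensitivity theorem of [22], except that (B1) and (B2) are global. The global versions hold under every norm for bodies that add bounded random increments. This covers the bodies of all the experimental benchmarks of [22] other than the two heating models.

## 3 The Estimation Problem

**Definition 3.1 (Estimators).** An *estimator* is a randomized procedure that knows the norm, $\Phi$, $\eta$, $d$, $M$, $\epsilon$ and $b$, but not the body. In one *execution*, or *query*, it chooses $x\in\mathbb R^D$ and receives $F_\omega(x)$ for a fresh independent $\omega$. It finally returns a pair $(\hat Z,\hat T)$. It has *cost* $J$ if it never makes more than $J$ executions. Its *error* on a loop is
$$\max\left\{\frac{\mathbb E\|\hat Z-\mathbb EZ\|}{dN},\ \frac{\mathbb E|\hat T-\mathbb ET|}{N}\right\}.$$

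The answer $(b,0)$ has error at most $1$ at no cost. We want the cost of error $\delta\ll1$.

Our upper bounds compare $(\hat Z,\hat T)$ with the values $(Z,T)$ of an independent actual run. By Jensen's inequality this also bounds the error.

## 4 Motivating Examples

**Example 4.1 (Stochastic Gradient Descent).** Let $f$ be the average of convex, $M$-Lipschitz, $\beta$-smooth losses $f_i$. A case study of [22] is the loop
$$\textbf{while } f(w)\ge\zeta\textbf{ do } w:=w-\gamma\nabla f_i(w)\textbf{ od},$$
where $i$ is drawn uniformly in each iteration. Suppose that $\|\nabla f\|_2\ge g>0$ on the guard and that $\gamma\le g^2/(\beta M^2)$. The loop is then admissible under the Euclidean norm, with $\eta=f-\zeta$, $d=\gamma M$ and $\epsilon=\gamma g^2/2$. As $\gamma\to0$, the horizon grows like $1/\gamma$ while $\chi$ and $dN$ stay bounded. Here a fixed error $\delta$ means a fixed absolute accuracy in the learned parameters.

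**Example 4.2 (Synchronization).** In the following loop, the smaller of $x,y$ catches up with the larger by at most one unit, and both are then perturbed. The sample $r$ is $\pm\frac14$ with equal probability.

```
while c < n do
  (x, y) := (med{x, y, x+1} + r, med{y, x, y+1} - r);
  c := c + 1
od
```

The loop is admissible under the max norm with $\eta=n-c$. Start it at zero. After the first iteration we always have $|x-y|=\frac12$, so $(x+y)/2$ grows by $\frac14$ per iteration. The averaged body $\mathbb E_\omega F_\omega$, in contrast, keeps $x=y=0$ forever. This effect of noise is familiar from random max-plus systems [2].

## 5 Estimating Non-expansive Loops under $\ell_p$-Norms

### 5.1 Locating the Termination Time

Our estimators first compute points $Y_0,\dots,Y_J$ that approximate the free run at the times $t_j:=j\Delta$, where $\Delta$ is a positive integer and $t_J\ge N$. Testing $\Phi$ at these points does not reveal $T$, since the free run may leave the guard and re-enter it between two of them. We use the RSM-map instead. Let $\hat\jmath$ be the least index that minimizes
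$$\eta(Y_j)^++\tfrac{\epsilon}{2}\,t_j,\tag{1}$$
and return $\hat Z:=Y_{\hat\jmath}$ and $\hat T:=t_{\hat\jmath}$.

**Lemma 5.1.** *Consider an admissible loop under any norm, and let $e:=\max_j\|Y_j-X_{t_j}\|$. Then both $\mathbb E\|\hat Z-Z\|/d$ and $\mathbb E|\hat T-T|$ are at most*
$$\chi\left(5\,\mathbb Ee/d+3\Delta+15\sqrt N\right).$$

*Proof Sketch.* Along the free run, the quantity (1) drifts down at rate at least $\epsilon/2$ before time $T$. After $T$ it stays above a line of slope $\epsilon/2$. Its minimum is therefore stable under perturbation. See Appendix B. ∎

### 5.2 Perforation Is Optimal

Fix $1<p<\infty$ and put $\rho:=\max\{2,\,p/(p-1)\}$. Given a budget $J$, let $h:=\lceil N/J\rceil$. The *perforated run* is
$$Y_0:=b,\qquad Y_{j+1}:=Y_j+h\,V_{\omega'_j}(Y_j)\quad(0\le j<J),\tag{2}$$
where each $\omega'_j$ is fresh. The estimator applies rule (1) with $\Delta=h$. Each step needs one execution, one evaluation of $\eta$ and $O(D)$ arithmetic operations.

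**Theorem 5.2.** *There is a constant $C_p$, depending only on $p$, with the following property. For every admissible loop under the $\ell_p$-norm and every $1\le J\le N$, this estimator has cost $J$ and error at most $C_p\,\chi\,J^{-1/\rho}$.*

*Proof Sketch.* The perforated body need not be non-expansive. However, (B1) makes the first-order change of $\|X_{jh}-Y_j\|^{\min\{p,2\}}$ nearly non-positive in expectation, and smoothness of the norm controls the rest. See Appendix B. ∎

**Theorem 5.3.** *Let $J\ge1$ and $N\ge4$. Let $D\ge2$ if $p\ge2$, and $D\ge J+1$ if $p<2$. Every estimator of cost $J$ has error at least $J^{-1/\rho}/64$ on some admissible loop under the $\ell_p$-norm with $D$ variables, $\chi=2$ and horizon $N$.*

*Proof Sketch.* A loop that sums random vectors contains the problem of estimating their mean. See Appendix B. ∎

In Example 4.1, the stopping point can thus be predicted from a number of gradients that stays bounded as $\gamma\to0$.

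## 6 Estimating Non-expansive Loops under the Max Norm

The estimator of the previous section fails under the max norm.

**Example 6.1.** Apply (2) to Example 4.2 with any $h\ge2$. At odd $j$ we have $|x-y|=h/2$. At even $j>0$ we have $|x-y|=0$ or $h$, with equal probability. The mean $(x+y)/2$ gains $h/2$ whenever $x\ne y$. So its long-run rate is $\frac38$ per simulated iteration, whereas the true rate is $\frac14$.

Throughout this section $\|\cdot\|$ is the max norm, and $B(z,r)$ is the closed cube of radius $r$ around $z$.

### 6.1 The Upper Bound

Fix an integer $A\ge1$, which controls the accuracy, and put
$$m:=\lceil2\ln(2D)\rceil A^2,\qquad v:=md,\qquad r:=v/A,\qquad J:=A^2,\qquad h:=\lceil N/(mJ)\rceil .$$

*Blocks.* Let $F^{(m)}(x)$ be the result of $m$ successive executions from $x$, and let $G(x):=\mathbb E F^{(m)}(x)$. The map $G$ is non-expansive and $\|G(x)-x\|\le v$. Unlike the averaged body, it retains the effect of the noise.

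*Implicit steps.* Let $R(z)$ be the unique solution $y$ of
$$y=z+h\,(G(y)-y).$$
One application of $R$ will stand in for $h$ applications of $G$.

*Computing an implicit step.* We use the pyramids and balanced points of Chen, Li and Yannakakis [10]. For $\sigma=\pm1$, let $P_i^\sigma(q)$ be the set of $y$ for which $\sigma(y_i-q_i)$ is positive and exceeds $|y_k-q_k|$ for all $k\neq i$. These $2D$ sets partition $\mathbb R^D$ up to a null set. A point $q$ is *balanced* for a measure $\mu$ if $\mu(P_i^{+}(q))=\mu(P_i^{-}(q))$ for all $i$.

Every compactly supported probability density has a balanced point. Indeed, the function $q\mapsto\int\|y-q\|\,d\mu(y)$ is convex and coercive, and its partial derivatives are $\mu(P_i^-(q))-\mu(P_i^+(q))$. We take its minimizer of least Euclidean norm.

The procedure $\mathsf{Step}(z)$ starts from the uniform distribution $\mu_1$ on $B(z,hv+r)$. Let $K$ be the least odd integer with $K\ge9(D+1)\ln(hA+1)$. For $t=1,\dots,K$ it does the following.

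1. Take the balanced point $q_t$ of $\mu_t$. Using $m$ executions, sample $u_t:=F^{(m)}(q_t)-q_t-(q_t-z)/h$.
2. Let $s_{t,i}$ be the sign of $u_{t,i}$ if $|u_{t,i}|>6r$, and $0$ otherwise.
3. Let $g_t:=\sigma s_{t,i}$ on $P_i^\sigma(q_t)$ and $g_t:=0$ elsewhere. Put $\mu_{t+1}:=(1+g_t/2)\,\mu_t$.

Since $q_t$ is balanced, $\mu_{t+1}$ is again a probability measure. The procedure returns the coordinatewise median of $q_1,\dots,q_K$, truncated coordinatewise to $B(z,hv)$.

**Lemma 6.2.** *For every $z$ we have $\mathbb E\|\mathsf{Step}(z)-R(z)\|\le15hr$.*

*Proof Sketch.* A query far from $R(z)$ is likely to raise the mass of a small cube around $R(z)$, and no query is likely to lower it. The mass is at most one, so most queries are close. See Appendix C. ∎

The estimator computes $Y_0:=b$ and $Y_{j+1}:=\mathsf{Step}(Y_j)$ for $j<J$. It then applies rule (1) with $\Delta=hm$.

**Theorem 6.3.** *For every admissible loop under the max norm with $N\ge\lceil2\ln(2D)\rceil A^4$, this estimator has error at most $201\chi/A$ and cost $O(A^4D\log(2D)\log N)$. The implied constant is absolute.*

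*Proof Sketch.* We replace the free run by the orbit of $G$, then by the orbit of $R$, and then by the points $Y_j$. Each replacement costs $O(dN/A)$. See Appendix C. ∎

Taking $A=\lceil201\chi/\delta\rceil$ gives error at most $\delta$.

### 6.2 The Lower Bound

The factors $D$ and $\log N$, absent from Theorem 5.2, cannot be avoided here. Up to a factor $\log\log N$, they multiply with each other and with the statistical factor $\delta^{-2}$.

**Theorem 6.4.** *There are absolute constants $c_0,N_0>0$ such that the following holds for $D\ge3$, $0<\delta\le1/320$ and $N\ge\max\{N_0,(D/\delta)^{16}\}$. Suppose an estimator has error at most $\delta$ on all admissible loops under the max norm with $D$ variables, $d=M=\epsilon=1$ and horizon $N$. Then its cost is at least*
$$c_0\left(1+\frac{D}{\ln\ln N}\right)\frac{\ln N}{\delta^2}.$$

*Proof Sketch.* A *lock* is a pair of variables whose difference moves to a hidden offset. Once there, the pair drifts in a hidden direction. Queries reveal the direction only near the offset, and under noise the search for the offset takes $\Omega(\delta^{-2}\log N)$ queries.

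Independent locks could be searched in parallel. We therefore arrange them in levels, and a level stays inert until all earlier locks have moved in their correct directions. Each level has about $\log\log N$ locks, so that guessing the directions is no faster than searching. See Appendix D. ∎

## 7 Expansive Loops

The sensitivity analysis of [22] also covers mildly expansive bodies. Our speed-up does not extend to them.

**Theorem 7.1.** *Let $1<p\le\infty$ and $0<\kappa\le1$, and weaken (B1) to allow the Lipschitz constant $1+\kappa$ under the $\ell_p$-norm. If $N$ is large enough in terms of $\kappa$, every estimator of cost at most $N/20$ has error at least $1/10$ on some deterministic loop with two variables, $\chi=2$ and horizon $N$.*

*Proof.* Put $n:=N-2\ge 8$. Choose $\sigma=\pm1$ and an even integer $\theta\in[0,n/4]$, uniformly and independently. Use the guard $c<n$, the input $(0,0)$ and the body
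$$(c,y):=\Big(c+1,\ y+\mathrm{clip}\big(\tfrac\kappa2\,y+\tfrac\kappa2\,\sigma\,\mathrm{bump}(c-\theta)\big)\Big).$$
The body is $(1+\kappa)$-Lipschitz. The other conditions hold with $\eta=n-c$, $d=2$ and $M=\epsilon=1$.

The variable $y$ stays zero until $c=\theta$, and then becomes $\sigma\kappa/2$. It is multiplied by $1+\kappa/2$ until $|y|\ge2/\kappa$, after which $|y|$ grows by one per iteration. So for large $n$ the output satisfies $\sigma y\ge n/2$.

Fix the estimator's coins and run it on the body with $\sigma=0$. It makes at most $N/20\le n/16$ queries. Each has $|c-\theta|<1$ for at most one of the at least $n/8$ values of $\theta$. Hence, with probability at least $1/2$ over $\theta$, the estimator gives the same answer for both signs of $\sigma$. It follows that $\mathbb E\|\hat Z-Z\|\ge n/4\ge dN/10$ on average over the family. ∎

**Summary.** The table lists the cost of error $\delta$ for fixed $\chi$, within the parameter ranges of the theorems.

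| Body | Upper bound | Lower bound |
|---|---|---|
| non-expansive, $\ell_p$, $2\le p<\infty$ | $O_p(\delta^{-2})$ | $\Omega(\delta^{-2})$ |
| non-expansive, $\ell_p$, $1<p<2$ | $O_p(\delta^{-p/(p-1)})$ | $\Omega_p(\delta^{-p/(p-1)})$ for large $D$ |
| non-expansive, max norm | $O(\delta^{-4}D\log(2D)\log N)$ | $\Omega\big(\delta^{-2}(1+\frac{D}{\log\log N})\log N\big)$ |
| $(1+\kappa)$-Lipschitz | not studied | $\Omega(N)$ |

## 8 Related Work

Expected sensitivity has been studied through relational logics and pre-expectation calculi [1, 3]. RSMs come from termination analysis [7, 8]. Loop perforation is developed in [19] and connected to robustness in [9].

*Comparison with [22].* The class of loops is due to Wang et al., as is the idea that a Lipschitz RSM controls runs that stop at different times. They compare two exact runs. Lemma 5.1 handles a sparse sequence of inexact points that need not be a run at all.

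*Comparison with discretization theory.* The Euclidean estimate for (2) is a standard monotonicity calculation, and related ones appear in [4, 5]. Theorem 5.3 uses Assouad's method [20]. Lemma C.1 below is an estimate of the classical Crandall–Liggett and Kobayashi type [11, 15]; Vigeral [21] gives versions for non-expansive iterations. We claim no novelty for these tools.

*Comparison with fixed-point algorithms.* Approximate fixed points can be found with few exact queries under the max norm [10] and under all $\ell_p$-norms [13]. Stochastic oracles are studied, for example, in [12]. The procedure $\mathsf{Step}$ combines the geometry of [10] with the reweighting used in noisy binary search [14]. Theorem 6.3 reduces a stopped composition of random maps to such fixed-point problems.

The preprint [23] shows that a $\gamma$-approximate fixed point under the max norm needs $\Omega(D\log(1/\gamma)/\log D)$ queries for small $\gamma$. Its proof counts the possible high-precision answers, which is not available at our accuracy. Revealing a hard instance one stage at a time, as in Theorem 6.4, is a theme that goes back to [17].

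## 9 Conclusion

The conditions that certify expected sensitivity, when imposed globally, also allow the expected output of a long loop to be estimated without running it. For this task the Euclidean norm and the max norm behave very differently. It remains open to find the exact exponent of $\delta$ under the max norm, to make that estimator time-efficient, and to treat bodies that are non-expansive only inside the guard.

## Appendix A: Standard Inequalities

Let $\xi$ be a sum of $m$ martingale differences, each of which lies, given the past, in an interval of length $2d$. Then $\mathbb E\xi^2\le md^2$ and $\mathbb E\exp(\lambda\xi)\le\exp(\lambda^2md^2/2)$. This applies to a centred function of $m$ independent variables that changes by at most $2d$ when one variable is changed. If every coordinate of a vector $\xi\in\mathbb R^D$ is of this kind, then
$$\mathbb E\|\xi\|_\infty\le d\sqrt{2m\ln(2D)}.\tag{3}$$
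See [6] for these facts. For the Kullback–Leibler divergence we use the chain rule, the upper bound by the chi-square divergence, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [6, 20].

## Appendix B: Proofs for Section 5

**Proof of Lemma 5.1.** Put $c:=Md$. One iteration changes $\eta$ by at most $c$, so $\eta(X_n)\ge-c$ for $n\le T$. By (A3),
$$-c\le\mathbb E\,\eta(X_{n\wedge T})\le\eta(b)-\epsilon\,\mathbb E(n\wedge T).$$
Hence $\mathbb ET\le N$.

Consider the martingale
$$S_n:=\sum_{k=1}^{n\wedge T}\big(\eta(X_k)-\mathbb E[\eta(X_k)\mid\omega_1,\dots,\omega_{k-1}]\big).$$
It satisfies $\mathbb ES_n^2\le c^2\,\mathbb ET\le c^2N$. Put $\Xi:=c+2\sup_n|S_n|$. Doob's inequality gives $\mathbb E\,\Xi\le c+4c\sqrt N\le5c\sqrt N$.

For $t\le t'\le T$, we have $\eta(X_{t'})^+\le\eta(X_{t'})+c$, and so (A3) gives
$$\eta(X_{t'})^+\le\eta(X_t)-\epsilon(t'-t)+\Xi.\tag{4}$$
Let $T':=\min\{T,t_J\}$. Taking $t=0$ and $t'=T$ in (4) gives $T\le N+\Xi/\epsilon$. Therefore $T-T'\le\Xi/\epsilon$.

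Define $f(t):=\eta(X_t)^++\epsilon t/2$. We claim that
$$\tfrac\epsilon2|t-T'|\le f(t)-f(T')+\Xi\qquad(0\le t\le t_J).\tag{5}$$
For $t\le T'$ this follows from (4) with $t'=T'$. For $t>T'$ we have $T'=T$, so $f(T')=\epsilon T/2$ by (A2), while $f(t)\ge\epsilon t/2$. This proves (5).

Choose $i$ with $|t_i-T'|\le\Delta$. The function $f$ changes by at most $c+\epsilon/2\le3c/2$ per step. The quantity (1) differs from $f(t_j)$ by at most $Me$. Thus
$$f(\hat T)\le f(t_i)+2Me\le f(T')+\tfrac32c\Delta+2Me .$$
With (5) and the bound on $T-T'$, we obtain
$$|\hat T-T|\le4\chi e/d+3\chi\Delta+3\,\Xi/\epsilon .$$
Finally, $\|\hat Z-Z\|\le e+d|\hat T-T|$ by (B2). Take expectations and use $\chi\ge1$. ∎

**Proof of Theorem 5.2.** Put $\alpha:=\min\{p,2\}$, so that $1/\alpha+1/\rho=1$. Let $\Psi(z):=\|z\|_p^\alpha/\alpha$ and $L:=\max\{2,p-1\}$. The function $\Psi$ is convex, and in the dual norm
$$\|\nabla\Psi(z)-\nabla\Psi(z')\|_*\le L\|z-z'\|_p^{\alpha-1}.\tag{6}$$
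For $p\ge2$ this is the standard $(p-1)$-smoothness of $\frac12\|\cdot\|_p^2$. For $p<2$ it follows coordinatewise, because $a\mapsto\mathrm{sign}(a)|a|^{p-1}$ is $(p-1)$-Hölder with constant $2$.

Let $\bar V(x):=\mathbb E_\omega V_\omega(x)$. Convexity and (B1) give
$$\langle\nabla\Psi(x-y),\bar V(x)-\bar V(y)\rangle\le\mathbb E_\omega\Psi(F_\omega(x)-F_\omega(y))-\Psi(x-y)\le0.\tag{7}$$

Put $E_j:=X_{jh}-Y_j$. Write $\mathbb E_j$ for expectation given $\omega_1,\dots,\omega_{jh}$ and $\omega'_0,\dots,\omega'_{j-1}$. Then
$$\mathbb E_j\langle\nabla\Psi(E_j),E_{j+1}-E_j\rangle=\sum_{n=jh}^{jh+h-1}\mathbb E_j\langle\nabla\Psi(E_j),\bar V(X_n)-\bar V(Y_j)\rangle .$$
In each term, replace $\nabla\Psi(E_j)$ by $\nabla\Psi(X_n-Y_j)$. By (6) this changes the term by at most $L(hd)^{\alpha-1}\cdot2d$, and by (7) the new term is non-positive. So the sum is at most $2L(hd)^\alpha$.

Since $\|E_{j+1}-E_j\|\le2hd$, (6) bounds the remainder in the first-order expansion of $\Psi$ by $L(2hd)^\alpha/\alpha$. Hence
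$$\mathbb E_j\|E_{j+1}\|^\alpha\le\|E_j\|^\alpha+8L(hd)^\alpha .$$
Thus $\|E_j\|^\alpha+8L(hd)^\alpha(J-j)$ is a non-negative supermartingale. Its maximal inequality gives $\mathbb P(e\ge\lambda)\le(\lambda_0/\lambda)^\alpha$, where $\lambda_0:=(8LJ)^{1/\alpha}hd$. Integrating and using $h\le2N/J$,
$$\mathbb Ee\le\rho\lambda_0\le2\rho(8L)^{1/\alpha}\,dN\,J^{-1/\rho}.$$
Also $h\le2NJ^{-1/\rho}$ and $\sqrt N\le NJ^{-1/\rho}$. Lemma 5.1 now gives the theorem with $C_p=10\rho(8L)^{1/\alpha}+21$. ∎

**Proof of Theorem 5.3.** Let $k:=1$ if $p\ge2$, and $k:=J$ otherwise. Put $a:=\frac14\sqrt{k/J}$ and $n:=N-2$. Choose $\sigma\in\{\pm1\}^k$ uniformly.

The loop starts at zero and has guard $c<n$. Its body increments $c$, picks $i\le k$ uniformly, and adds to $w_i$ a random sign of mean $a\sigma_i$. Other variables are unchanged. The loop is admissible with $\eta=n-c$, $d=2$ and $M=\epsilon=1$. The expected final value of $w_i$ is $na\sigma_i/k$.

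An execution reveals only an independent increment. The laws of $J$ increments under two sign vectors that differ only at $i$ have divergence
$$\frac Jk\,a\ln\frac{1+a}{1-a}\le\frac{3Ja^2}{k}=\frac3{16}.$$
Their total variation distance is therefore below $1/2$. So any guess of $\sigma_i$ is wrong with probability at least $1/4$, and the expected absolute error in $w_i$ is at least $na/(4k)$. By Jensen's inequality, the expected $\ell_p$-error is at least $k^{1/p}na/(4k)=nJ^{-1/\rho}/16$. Since $dN\le4n$, the theorem follows. ∎

## Appendix C: Proofs for Section 6.1

**Lemma C.1.** *Let $G:\mathbb R^D\to\mathbb R^D$ be non-expansive with $\|G(x)-x\|\le v$ for all $x$. Let $j,k\ge0$ be integers.*

*(a) For $h>0$, the map $R$ is well defined and non-expansive, $\|R(z)-z\|\le hv$, and*
$$\|R^j(b)-G^k(b)\|^2\le v^2\big((jh-k)^2+jh(h+1)\big).$$

*(b) For $0<\lambda\le1$, the map $G_\lambda:=(1-\lambda)\,\mathrm{id}+\lambda G$ satisfies*
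$$\|G_\lambda^j(b)-G^k(b)\|^2\le v^2\big((j\lambda-k)^2+j\lambda\big).$$

*Proof.* The point $R(z)$ is the fixed point of the contraction $y\mapsto(z+hG(y))/(1+h)$. This identity gives
$$(1+h)\|R(z)-R(z')\|\le\|z-z'\|+h\|R(z)-R(z')\|,$$
so $R$ is non-expansive. The bound $\|R(z)-z\|\le hv$ is immediate from the definition.

In each part, let $a_{j,k}$ be the left-hand side of the displayed inequality. The inequality is clear if $j=0$ or $k=0$. We use induction on $j+k$.

For (a), the same identity and convexity give $a_{j,k}\le(a_{j-1,k}+h\,a_{j,k-1})/(1+h)$. With $x:=jh-k$, the induction hypothesis yields
$$\frac{a_{j,k}}{v^2}\le\frac{(x-h)^2+h(x+1)^2}{1+h}+jh(h+1)-h=x^2+jh(h+1).$$

For (b), we have $a_{j,k}\le(1-\lambda)a_{j-1,k}+\lambda a_{j-1,k-1}$. With $x:=j\lambda-k$, this yields
$$a_{j,k}/v^2\le x^2+\lambda(1-\lambda)+(j-1)\lambda\le x^2+j\lambda.\qquad∎$$

We also need two bounds on the noise of a block. Changing one of its $m$ samples moves $F^{(m)}(x)$ by at most $2d$, by (B2) and (B1). Moreover $r^2=\lceil2\ln(2D)\rceil md^2\ge2md^2$. So (3) and Chebyshev's inequality give
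$$\mathbb E\|F^{(m)}(x)-G(x)\|\le r,\qquad\mathbb P\big(|F^{(m)}(x)_i-G(x)_i|>3r\big)\le\tfrac1{16}.\tag{8}$$

**Proof of Lemma 6.2.** Let $y^*:=R(z)$ and $B^*:=B(y^*,r)$. Then $B^*\subseteq B(z,hv+r)$ and $\mu_1(B^*)=(hA+1)^{-D}$.

Put $U(q):=G(q)-q-(q-z)/h$. This map is $3$-Lipschitz and vanishes at $y^*$, so $\|U(y)\|\le3r$ on $B^*$.

Suppose $y\in B^*\cap P_i^\sigma(q)$. Then $\sigma(y_i-q_i)=\|y-q\|\ge\sigma(G(y)_i-G(q)_i)$. Hence $\sigma(U(q)_i-U(y)_i)\ge\|y-q\|/h$, and so
$$\sigma U(q)_i\ge\|y-q\|/h-3r .$$
Apply this with $q=q_t$. By (8), given the past, with probability at least $15/16$ we have
$$\sigma u_{t,i}\ge\|y-q_t\|/h-6r .$$
On this event $g_t(y)\ge0$. Call round $t$ *far* if $\|q_t-y^*\|>13hr$. In a far round $\|y-q_t\|>12hr$, so on the same event $g_t(y)=1$.

The factor $(1+g_t(y)/2)^{-1}$ is at most $2$. For almost every $y\in B^*$, its conditional expectation is therefore at most
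$$\lambda_t:=\begin{cases}\frac{15}{16}\cdot\frac23+\frac2{16}=\frac34&\text{if round $t$ is far},\\[2pt] \frac{15}{16}+\frac2{16}=\frac{17}{16}&\text{otherwise}.\end{cases}$$
Note that $\lambda_t$ is determined by the past.

Let $\Pi_t$ be the uniform average of $\prod_{s\le t}(1+g_s(y)/2)^{-1}$ over $y\in B^*$. By Fubini's theorem, $\Pi_t/(\lambda_1\cdots\lambda_t)$ is a non-negative supermartingale starting at $1$. On the other hand, Jensen's inequality gives
$$\Pi_K\ge\frac{\mu_1(B^*)}{\mu_{K+1}(B^*)}\ge(hA+1)^{-D}.$$
If at least half of the rounds are far, then $\lambda_1\cdots\lambda_K\le(51/64)^{K/2}\le\exp(-K/9)$. By Markov's inequality, this has probability at most $(hA+1)^D\exp(-K/9)\le1/A$. In that case the error is still at most $2hv=2hAr$.

Otherwise, more than half of the $q_t$ lie in $B(y^*,13hr)$, and so does their coordinatewise median. Truncation to a cube containing $y^*$ does not increase the distance to $y^*$. The expected error is at most $13hr+2hr$. ∎

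**Proof of Theorem 6.3.** By hypothesis $N\ge mJ$, so $N\le hmJ\le2N$. Since $G$ is non-expansive,
$$\|X_{(k+1)m}-G^{k+1}(b)\|\le\|X_{(k+1)m}-G(X_{km})\|+\|X_{km}-G^k(b)\| .$$
Summing and using (8),
$$\mathbb E\max_{k\le hJ}\|X_{km}-G^k(b)\|\le hJr .$$
By Lemma C.1(a) and $v\sqrt J=Jr$,
$$\max_{j\le J}\|G^{jh}(b)-R^j(b)\|\le v\sqrt{Jh(h+1)}\le2hJr .$$
Since $R$ is non-expansive, the same summation with Lemma 6.2 gives
$$\mathbb E\max_{j\le J}\|R^j(b)-Y_j\|\le15hJr .$$
Thus $\mathbb Ee\le18hJr\le36\,dN/A$. Also $\Delta=hm\le2N/A$ and $\sqrt N\le N/A$. Lemma 5.1 bounds the error by $(180+6+15)\chi/A$.

The cost is $JKm$. Since $hA\le N$, this is $O(A^4D\log(2D)\log N)$. ∎

## Appendix D: Proof of Theorem 6.4

All $o(1)$ terms tend to zero as $N\to\infty$, uniformly over the permitted $D$ and $\delta$.

### D.1 A Deterministic Template

Let $k_0:=\lceil2\log_2\ln N\rceil$. If $D\ge2k_0+1$, put $k:=k_0$ and $\ell:=\lfloor(D-1)/(2k)\rfloor$. Otherwise put $k:=\ell:=1$. In both cases $2k\ell+1\le D$ and $\ell=\Omega(1+D/\ln\ln N)$. Let $I:=\lfloor N^{1/4}\rfloor$.

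*Locks.* Describe a pair of variables by its mean $s$ and half-difference $u$. Its max norm is then $|s|+|u|$. Define
$$\Lambda_{\theta,\sigma}(s,u):=\big(s+\sigma\,\mathrm{bump}(u-\theta),\ u-\mathrm{clip}(u-\theta)\big),\qquad\sigma=\pm1 .$$
This map moves each point by exactly $1$.

It is also non-expansive. For two arguments, let $a$ be the absolute difference of their values of $\mathrm{clip}(u-\theta)$. The distance between their $u$-coordinates falls by exactly $a$, and the distance between their $s$-coordinates rises by at most $a$.

For a positive integer $\theta$, the orbit of the origin is
$$\Lambda_{\theta,\sigma}^t(0,0)=\big(\sigma(t-\theta)^+,\ \min\{t,\theta\}\big),\tag{9}$$
a point of norm $t$.

*Levels.* There are $\ell$ levels of $k$ pairs each. Pair $(i,j)$ has coordinates $s_{ij},u_{ij}$ and *secrets* $\theta_{ij}\in\{2,4,\dots,2I\}$ and $\sigma_{ij}=\pm1$. Define the *gates*
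$$H_1:=\infty,\qquad H_i(x):=\min_{i'<i,\ j\le k}\big(\sigma_{i'j}\,s_{i'j}(x)\big)^+\quad(i\ge2).$$
Let $x_a$ be one of the two variables of pair $(i,j)$, and let $\Lambda(x)_a$ be its value after $\Lambda_{\theta_{ij},\sigma_{ij}}$ is applied to that pair. Define $\Gamma:\mathbb R^{2k\ell}\to\mathbb R^{2k\ell}$ by
$$\Gamma(x)_a:=\mathrm{med}\Big\{x_a-1,\ x_a+1,\ \mathrm{med}\{-H_i(x),\,H_i(x),\,\Lambda(x)_a\}\Big\}.$$
Medians of $1$-Lipschitz functions are $1$-Lipschitz, so $\Gamma$ is non-expansive. Its increment $V:=\Gamma-\mathrm{id}$ is $2$-Lipschitz and has norm at most $1$.

If $H_i(x)=0$, we call level $i$ *closed* at $x$. Then $V(x)_a=-\mathrm{clip}(x_a)$ on that level, which involves no secret.

*The orbit.* Let $\tau_1:=0$ and $\tau_{i+1}:=\tau_i+\max_j\theta_{ij}+1$. We claim that in $\Gamma^t(0)$, pair $(i,j)$ is at the point (9) for the time $(t-\tau_i)^+$.

Suppose this holds at time $t$. Then $H_i=(t-\tau_i+1)^+$ for $i\ge2$. If $t<\tau_i$, level $i$ is closed and stays at zero. If $t\ge\tau_i$, the next point of (9) has norm $t-\tau_i+1\le H_i$, so neither median alters it. This proves the claim by induction.

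Put $n_0:=6\ell I$. Since $\tau_{\ell+1}\le3\ell I$, we get
$$\sigma_{\ell1}\,s_{\ell1}(\Gamma^{n_0}(0))\ge n_0/2.\tag{10}$$

### D.2 The Probabilistic Loop

Put $n:=N-1$, $\beta:=160\delta\le\frac12$ and $W:=\beta n/(2n_0)$. From $n_0\le3DN^{1/4}$ and $\delta/D\ge N^{-1/16}$ we get $W\ge N^{11/16}$.

The loop starts at zero and has guard $c<n$. Its body increments $c$ and simultaneously performs
$$x_a:=x_a+\mathrm{clip}\big(r_a+\beta V(x/W)_a\big)\qquad(1\le a\le2k\ell),$$
where the $r_a$ are independent and uniform on $[-2,2]$. Other variables are unchanged.

*Admissibility.* Fix the samples and two states $x,x'$. The function $\mathrm{clip}$ is non-decreasing and $1$-Lipschitz. So the new difference in coordinate $a$ equals
$$(1-\gamma)(x_a-x'_a)+\gamma W\big(\Gamma(x/W)_a-\Gamma(x'/W)_a\big)$$
for some $\gamma\in[0,\beta/W]\subseteq[0,1]$. This proves (B1). The other conditions hold with $\eta=n-c$ and $d=M=\epsilon=1$, and the horizon is $N$.

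*The noise.* For $|z|\le\frac12$, let $\nu_z$ be the law of $\mathrm{clip}(r_a+z)$. It has density $\frac14$ on $(-1,1)$ and atoms of mass $(1\pm z)/4$ at $\pm1$. Its mean is $z/2$. Computing chi-square divergences gives
$$\mathrm{KL}(\nu_z\,\|\,\nu_{z'})\le(z-z')^2,\qquad\int\Big(\frac{d\nu_z}{d\nu_0}\Big)^2d\nu_0=1+\frac{z^2}2.\tag{11}$$

*The expected output.* Restrict the run to the variables $x_a$. Then
$$X_{t+1}=X_t+\tfrac\beta2V(X_t/W)+(S_{t+1}-S_t)$$
for a martingale $S$ with $S_0=0$. By (3), $\mathbb E\|S_t\|\le\sqrt{2n\ln(2D)}=o(W)$ for all $t\le n$.

Put $X'_t:=(X_t-S_t)/W$ and $\lambda:=\beta/(2W)$, so that $\lambda n=n_0$. Since $V$ is $2$-Lipschitz,
$$\|X'_{t+1}-\Gamma_\lambda(X'_t)\|\le2\lambda\|S_t\|/W .$$
The map $\Gamma_\lambda$ is non-expansive, so these errors add up to $\mathbb E\|X'_n-\Gamma_\lambda^n(0)\|=o(n_0)$. By Lemma C.1(b), $\|\Gamma_\lambda^n(0)-\Gamma^{n_0}(0)\|\le\sqrt{n_0}=o(n_0)$. Hence $\mathbb E\|X_n/W-\Gamma^{n_0}(0)\|=o(n_0)$.

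Together with (10), this shows that for large $N$ and all secrets,
$$\sigma_{\ell1}\,s_{\ell1}(\mathbb EZ)\ge Wn_0/4=\beta n/8 .$$

Now take an estimator with error at most $\delta$. Let its *guess* be the sign of $s_{\ell1}(\hat Z)$, with zero counted as positive. By Markov's inequality, the guess differs from $\sigma_{\ell1}$ with probability at most
$$\frac{\delta N}{\beta n/8}\le\frac1{10}.\tag{12}$$

### D.3 Counting the Queries

Choose all secrets uniformly and independently. The *depth* of a query $x$ is the largest $i\le\ell$ with $H_i(x/W)>0$. Put
$$Q:=\left\lfloor\frac{\ln N}{16\beta^2}\right\rfloor\le N^{1/8}\ln N .$$

**Claim.** *For large $N$ and each $i\le\ell$, with probability at least $\frac12$ the estimator makes at least $Q/2$ queries of depth exactly $i$.*

Summing over $i$, the claim shows that the expected number of queries is at least $\ell Q/4$. This is the bound in Theorem 6.4.

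*Proof of the claim.* Fix $i$. Call a query *deep* if its depth is at least $i$. This depends only on the query and the secrets of the levels below $i$. At any other query, all levels from $i$ on are closed. Call a deep query a *hit* if $|u_{ij}(x/W)-\theta_{ij}|<1$ for some $j$.

We stop the interaction as soon as one of the following happens:

- *finish:* the estimator returns its answer;
- *hit:* one of its first $Q$ deep queries is a hit;
- *overflow:* it proposes a $(Q+1)$-th deep query.

In the last two cases the final query is not answered. Let $\mathbb P$ be the joint law of the secrets and the stopped transcript, which includes the estimator's coins and the reason for stopping. Let $\mathbb P_0$ be the corresponding law when the levels above $i$ are always answered as if they were closed.

At an answered deep query, all bumps of level $i$ vanish. Hence, under $\mathbb P_0$, the signs of the levels $i,\dots,\ell$ are independent of the transcript and the lower secrets.

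*Step 1: the two laws are close.* If $i=\ell$, they are equal. Otherwise $k=k_0$. The answers can differ only at deep queries, and only on levels $i'>i$ that are truly open. By (11), each such level contributes at most $2k(2\beta)^2$ to the divergence.

Under $\mathbb P_0$, a given deep query opens level $i'$ with probability at most $2^{-k(i'-i)}$, because it must match that many independent signs. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le Q\cdot8k\beta^2\cdot2\cdot2^{-k}\le k2^{-k}\ln N\le\frac{k}{\ln N}=o(1).$$
So $\mathrm{TV}(\mathbb P_0,\mathbb P)=o(1)$.

*Step 2: hits are unlikely.* Let $\mathbb P_1$ be defined like $\mathbb P_0$, but with the bumps of level $i$ deleted and with no stopping at hits. The two experiments agree until the first hit.

Fix $j$. Let $\mathbb P_2$ be obtained from $\mathbb P_1$ by drawing both increments of pair $(i,j)$ from $\nu_0$ at every deep query. Under $\mathbb P_2$, the queries and the lower secrets are independent of $\theta_{ij}$. Each query hits at most one of its $I$ possible values. So pair $(i,j)$ is hit within the first $Q$ deep queries with $\mathbb P_2$-probability at most $Q/I$.

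By (11) and successive conditioning, $d\mathbb P_1/d\mathbb P_2$ has second moment at most $(1+\beta^2/2)^{2Q}\le N^{1/16}$ under $\mathbb P_2$. The Cauchy–Schwarz inequality and a union bound over $j$ give
$$\mathbb P_0(\text{hit})\le k\sqrt{N^{1/16}\,Q/I}=O\big(kN^{-1/32}\sqrt{\ln N}\big)=o(1).$$

*Step 3: finishing is unlikely.* Under $\mathbb P_0$, the sign $\sigma_{\ell1}$ is independent of the transcript. So, given a finish, the guess is wrong with probability $\frac12$. By Step 1 and (12),
$$\mathbb P_0(\text{finish})=2\,\mathbb P_0(\text{finish with a wrong guess})\le\tfrac15+o(1).$$

*Step 4: few deep queries go deeper.* If $i=\ell$, no query has depth above $i$. Otherwise, under $\mathbb P_0$ the expected number of answered queries of depth above $i$ is at most $Q2^{-k}$. This number exceeds $Q/2$ with probability at most $2^{1-k}=o(1)$.

By Steps 2–4, with $\mathbb P_0$-probability at least $\frac45-o(1)$ there is an overflow, and at least half of the $Q$ answered deep queries have depth exactly $i$. By Step 1 the same holds under $\mathbb P$. This proves the claim and Theorem 6.4. ∎
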